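# Counting Order Parameters in Multi-scale Learning Dynamics: Limits of Closed-form Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical physics describes learning by reducing many weights to a few order parameters. For a linear teacher-student model with two feature scales, Pezeshki et al. (2021) explained epoch-wise double descent through approximate closed forms for two such parameters. We determine how far this description can be made exact. We study gradient flow from zero, without weight decay, in the proportional limit with $k$ feature scales. We show that the generalization error obeys an exact system of at most $2k^2+2k+4$ ordinary differential equations. For $k\ge2$, almost every choice of scales, block sizes and sample ratio, and every noise level, we prove a matching lower bound: no algebraic system with fewer variables produces the same curve. Two scales therefore need exactly sixteen order parameters, while the teacher-student alignment alone needs five. Under the same conditions, neither curve has a finite expression in elementary functions, indefinite integrals and special functions defined by second-order algebraic differential equations.

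## 1 Introduction

Theories of learning dynamics aim to replace a high-dimensional trajectory with a few scalars. When every step uses a fresh example, a few overlaps often satisfy closed ordinary differential equations (ODEs) (Saad & Solla, 1995). Reusing a training set correlates the weights with the data. The usual descriptions then involve closure approximations (Coolen & Saad, 2000) or memory kernels depending on two times (Celentano et al., 2021).

Data reuse is the setting of *epoch-wise double descent*, where the test error falls, rises and falls again (Nakkiran et al., 2019). Pezeshki et al. (2021) reproduce this behavior in a linear model with fast and slow features. They follow an alignment $R$ and a norm $Q$, and obtain closed forms through two approximations. Training time is replaced by a ridge penalty, and each block of features treats the residual of the other as noise. Bodin & Macris (2022) later expressed the exact limiting curve as a double contour integral.

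These results leave open whether a better calculation could give an exact closed form, or exact equations for $R$, $Q$ and a few more variables. We answer both questions for unregularized gradient flow. In particular:

- We show that with $k$ scales the limiting dynamics close on at most $2k^2+2k+4$ variables, with no memory kernel. (Theorem 1)
- We prove that this number is optimal among algebraic ODE systems, for $k\ge2$ and generic parameters. (Theorem 2)
- Under the same conditions, we rule out closed forms built from elementary functions, integrals and second-order special functions. (Corollary 3)
- We show that $O(k)$ variables suffice for the training loss, and also for the test error if the teacher is isotropic in the student's coordinates. (Section 3.2)

## 2 Analytical Results

**Notation.** Dots denote derivatives in the time $t$. Primes denote derivatives in a spectral variable $\lambda$. A subscript $u$ denotes a derivative in $u$.

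### 2.1 A Teacher-Student Setup

**Teacher:** Labels are $y=z^TW+\epsilon$, with independent $z\sim\mathcal N(0,I_d/d)$, $W\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$.

**Student:** The student sees $x=F^Tz$ and predicts $x^T\hat W$. The matrix $\Sigma=F^TF$ has $k$ distinct eigenvalues $s_1,\dots,s_k>0$, occupying limiting fractions $w_1,\dots,w_k>0$ of the dimensions. The bipartite model of Pezeshki et al. is the case $k=2$.

**Learning paradigm:** Given $n$ examples, let $\mathcal L_T=\frac1{2n}\sum_j(y_j-x_j^T\hat W)^2$. The student follows gradient flow on $d\cdot\mathcal L_T$ from $\hat W=0$. We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, and put $\gamma=1/\alpha$.

**Macroscopic variables:** Let $R(t)$ and $Q(t)$ be the limiting expectations of $W^TF\hat W/d$ and $\|F\hat W\|^2/d$. The generalization error is $\mathcal L_G=\frac12(1+Q-2R)$.

**Definition.** A *closure of $h(t)$ with $r$ order parameters* consists of analytic functions $v_1,\dots,v_r$ on some interval such that $h$ and every $\dot v_j$ are algebraic over $\mathbb C(t,v_1,\dots,v_r)$.

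This covers every system $\dot v=\Phi(t,v)$, $h=H(t,v)$ with algebraic $\Phi$ and $H$. The variables need no physical meaning, and the coefficients may depend arbitrarily on the model.

### 2.2 Main Results

Put $e_i=1/(u+s_i)$, $c_i=\gamma w_is_i^2$ and $c=\gamma\sum_iw_is_i$. Define

$$f(u)=u-c+\sum_ic_ie_i,\qquad \chi(u)=1+\sigma^2-\sum_iw_is_ie_i. \tag{1}$$

Near $\lambda=\infty$, the equation $f(u)=\lambda$ has one branch with $u\sim\lambda$. Through it, rational functions $\varphi,\psi$ of $u$ become functions of $\lambda$. Integrating over large circles, set

$$I[\varphi]=\oint e^{t\lambda}\varphi(\lambda)\frac{d\lambda}{2\pi i},\qquad
K[\varphi,\psi]=\oint\!\!\oint e^{t(\lambda+\mu)}\frac{\varphi(\lambda)\psi(\mu)-\psi(\lambda)\varphi(\mu)}{\lambda-\mu}\frac{d\lambda\,d\mu}{(2\pi i)^2}. \tag{2}$$

Let $p=I[u/\lambda]$, $q=I[\chi/\lambda]$ and $\ell=K[u/\lambda,\chi/\lambda]$. Then

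$$R=1+\sigma^2-q,\qquad \mathcal L_G=\tfrac12(\ell-\sigma^2). \tag{3}$$

Eq. 3 is a form of the formula of Bodin & Macris. App. A.1 gives a proof.

**An exact closure.** Let $A_i=I[e_i/f_u]$, $B_i=I[e_i^2/f_u]$ and $\Delta_{ij}=s_j-s_i$, and write

$$N=2k^2+2k+4.$$

**Theorem 1.** *For all parameter values and $t>0$,*

$$\begin{aligned}
\dot A_i&=-(s_i+c)A_i+c_iB_i+\sum_jc_jB_j+\sum_{j\ne i}\frac{c_j}{\Delta_{ij}}(A_i-A_j),\\
\dot B_i&=2A_i-\Big(s_i+c+\frac1t\Big)B_i+\sum_{j\ne i}\frac{c_j}{\Delta_{ij}}\Big(B_i+B_j-2\frac{A_i-A_j}{\Delta_{ij}}\Big),
\end{aligned} \tag{4}$$

$$\dot p=-\frac1t\sum_ic_iB_i,\qquad \dot q=-\frac1t\sum_iw_is_iB_i,\qquad \ddot\ell=4K[u,\chi]+2(\dot pq-p\dot q). \tag{5}$$

*Moreover, there is a vector $M(t)$ with at most $2k^2$ entries such that $K[u,\chi]$ and each entry of $\dot M$ is a linear form in $M$ plus a quadratic form in $(A,B)$, with coefficients in $\mathbb R[1/t]$. Hence $(A,B,M,p,q,\ell,\dot\ell)$ is a closure of $R$, $Q$ and $\mathcal L_G$ with at most $N$ order parameters.*

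The proof in App. A.2 constructs $M$ by linear algebra.

**The lower bound.** We use the following genericity condition.

**Assumption 1.** We have $k\ge2$, and the numbers $\alpha,w_1,\dots,w_{k-1},s_1,\dots,s_k$ are algebraically independent over $\mathbb Q$.

For each $k\ge2$ this holds for Lebesgue-almost all parameters. It places no restriction on $\sigma$, so the noiseless case is included.

**Theorem 2.** *Under Assumption 1, $\mathcal L_G$ and its first $N-1$ derivatives are algebraically independent over $\mathbb C(t)$. So are $R$ and its first $2k$ derivatives. Consequently, the smallest closure of $\mathcal L_G$ has exactly $2k^2+2k+4$ order parameters, and the smallest closure of $R$ has exactly $2k+1$.*

A long formula can have high differential order even if each of its ingredients is simple. The next result excludes such formulas too.

**Corollary 3.** *Suppose Assumption 1 holds. Let $\mathbb C(t)=T_0\subset\dots\subset T_r$ be differential fields of meromorphic functions on a disc, each of transcendence degree at most $2k-2$ over the previous one. Then $T_r$ contains neither $R$ nor $\mathcal L_G$.*

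*Remark:* Already for $k=2$, one step may adjoin a solution of any second-order algebraic ODE whose coefficients were constructed earlier. The corollary thus excludes all finite compositions of algebraic operations, exponentials, logarithms, indefinite integrals, and Bessel, Airy, Gauss hypergeometric, elliptic or Painlevé functions.

### 2.3 Sketch of derivations

**Closing the equations.** Differentiating Eq. 2 in time multiplies the integrand by the spectral variables, and integration by parts lowers its degree again. At most $2k$ single integrals and $2k^2$ double integrals survive this reduction.

**Transporting a relation.** Every complex solution of the resulting system is built from integrals along parallel rays, starting at the critical values of $f$. Suppose the learning curve satisfies a polynomial differential relation. Terms with different exponential rates cannot cancel, so the relation survives a rescaling of each ray integral. It also survives a rotation of the rays. When a ray crosses a singular point the integrals jump, and the relation passes to a new solution.

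**Reaching every solution.** The pole at $\lambda=\mu$ in Eq. 2 adds residues to these jumps. Commutators of the jumps then supply $2k(k-1)$ further directions, which accounts for the quadratic count. We show that the relation reaches all solutions. Their error curves form an $N$-parameter family, so the relation has order at least $N$.

## 3 Worked Examples

We compare the equations with direct calculations and then interpret the counts. We report no simulations.

### 3.1 Match between theory and direct calculation

For $k=1$ and $s_1=1$, Eq. 4 is a Bessel system. It gives

$$\dot R=\frac{e^{-(1+\gamma)t}\,\mathsf I_1(2\sqrt\gamma\,t)}{\sqrt\gamma\,t},$$

where $\mathsf I_1$ is the modified Bessel function. This agrees with the Marchenko–Pastur law. By Corollary 3, formulas of this kind stop at one scale.

For general $k$ and $\sigma=0$, put $m_j=\sum_iw_is_i^j$. Expansion at infinity gives

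$$K[u,\chi](0)=(1+\gamma)m_2,\qquad (p,\dot p,q,\dot q)(0)=(\gamma m_1,-\gamma m_2,1,-m_1).$$

Eq. 5 then gives $\ddot\ell(0)=(4+2\gamma)m_2+2\gamma m_1^2$. Wick's formula applied to the matrix dynamics gives the same value.

The approximate closed form can differ from the exact curve by a constant. For $w_1=w_2=\frac12$ and $\alpha<\frac12$, it gives $R(\infty)=2\alpha$. The exact value is $\alpha$, the normalized rank of the data matrix.

### 3.2 The phase diagram

Pezeshki et al. draw training as a path in the $RQ$-plane. Under Assumption 1, no algebraic vector field on that plane generates $(R(t),Q(t))$, even if the field depends on time. For two scales, exactly fourteen more coordinates are needed.

The table compares several observables. The exact counts use Assumption 1, and App. A.2 proves the upper bounds.

| Observable | Order parameters | $k=2$ |
|---|---|---|
| Test error with infinite data | at most $k$ | $\le2$ |
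| Training loss | at most $2k+1$ | $\le5$ |
| Alignment $R$ | exactly $2k+1$ | $5$ |
| Test error if $F^{-1}W$ is isotropic | at most $4k+3$ | $\le11$ |
| Test error $\mathcal L_G$ | exactly $2k^2+2k+4$ | $16$ |

The quadratic growth thus relies on two features of this model: a finite training set, and a teacher defined in the latent coordinates.

## 4 Related Work and Discussion

Spectral descriptions of batch learning include those of Krogh & Hertz (1992) and Advani & Saxe (2017). Heckel & Yilmaz (2020), Stephenson & Lee (2021) and Pezeshki et al. (2021) relate epoch-wise double descent to unequal learning speeds. The closest exact result is the integral formula of Bodin & Macris (2022); see also the two-point deterministic equivalents of Atanasov et al. (2025). Our results start from such a formula and determine how far it can be simplified.

Xu et al. (2026) show that no fixed finite-dimensional ODE with a continuous initialization map reproduces a certain family of trajectories in an attention model. Our bound applies to one trajectory at fixed parameters, and it is attained.

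The methods come from differential Galois theory. Exponential rescalings and Stokes jumps are the symmetries used in Ramis's theory (see van der Put & Singer, 2003). Katz (1990) computed Galois groups of Fourier transforms like our single integrals, and we claim no novelty for the group of Eq. 4. Fresán & Jossen (2021) used related integrals to construct a non-hypergeometric $E$-function. The tower argument in Corollary 3 follows an idea of Singer (1985). Our contributions are the finite closure of the test error and the analysis of its double integral, which gives the sharp count.

**Limitations.** The lower bounds concern exact descriptions and do not prevent accurate approximations with few variables. Exceptional parameter values may admit smaller closures. We do not treat weight decay or discrete steps.

## References

- Advani & Saxe (2017). High-dimensional dynamics of generalization error in neural networks. arXiv:1710.03667.
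- Atanasov, Bordelon, Zavatone-Veth, Paquette & Pehlevan (2025). Two-point deterministic equivalence for stochastic gradient dynamics in linear models.
- Bodin & Macris (2022). Gradient flow in the Gaussian covariate model. arXiv:2212.06757.
- Celentano, Cheng & Montanari (2021). The high-dimensional asymptotics of first order methods with random data.
- Coolen & Saad (2000). Dynamics of learning with restricted training sets. *Phys. Rev. E*.
- Fresán & Jossen (2021). A non-hypergeometric $E$-function. arXiv:2012.11005.
- Heckel & Yilmaz (2020). Early stopping in deep networks. arXiv:2007.10099.
- Katz (1990). *Exponential Sums and Differential Equations*.
- Krogh & Hertz (1992). Generalization in a linear perceptron in the presence of noise. *J. Phys. A*.
- Nakkiran et al. (2019). Deep double descent.
- Pezeshki, Mitra, Bengio & Lajoie (2021). Multi-scale feature learning dynamics. arXiv:2112.03215.
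- Rubio & Mestre (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*
- Saad & Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E*.
- Singer (1985). Solving homogeneous linear differential equations in terms of second order linear differential equations. *Amer. J. Math.*
- Stephenson & Lee (2021). When and how epochwise double descent happens. arXiv:2108.12006.
- van der Put & Singer (2003). *Galois Theory of Linear Differential Equations*.
- Xu, Sagitova, Zdeborová & Krzakala (2026). High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.

## A Technical Proofs

### A.1 The integral representation (Eq. 3)

Let $S=\frac dnX^TX$, where $X$ is the student's data matrix, and let $\tau=\frac1d\mathbb E\operatorname{Tr}$. The target weights $F^{-1}W$ have covariance $\Sigma^{-1}$. Solving the flow shows that $R$ is the limit of $1-\tau(e^{-tS})$. Likewise, $2\mathcal L_G+\sigma^2$ is the limit, at $\tilde t=t$, of

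$$\sigma^2+\tau(\Sigma^{-1}e^{-tS}\Sigma e^{-\tilde tS})+\sigma^2\gamma\,\tau\big(\Sigma S^{-1}(1-e^{-tS})(1-e^{-\tilde tS})\big). \tag{6}$$

The last function of $S$ is extended continuously to zero.

For distinct $\lambda,\mu>0$, put $G=(S+\lambda)^{-1}$ and $\tilde G=(S+\mu)^{-1}$. Let $u,\tilde u>0$ solve $f(u)=\lambda$ and $f(\tilde u)=\mu$. We use the deterministic equivalent of Rubio & Mestre (2011): for deterministic $D$ of bounded norm, almost surely,

$$\frac1d\operatorname{Tr}D\Big(G-\frac u\lambda(\Sigma+u)^{-1}\Big)\to0.$$

In particular, $\tau(G)\to(\chi-\sigma^2)/\lambda$ and $1+\gamma\tau(\Sigma G)\to u/\lambda$.

For $D$ a function of $\Sigma$, put $\Psi(D)=\tau(DG\Sigma\tilde G)$. Expand $\tau(DSG\Sigma\tilde G)$ over the samples, and remove each sample from both resolvents by Sherman–Morrison. Concentration of Gaussian quadratic forms gives

$$\tau(D\Sigma\tilde G)-\lambda\Psi(D)=\frac\lambda u\Big[\Psi(D\Sigma)-\gamma\frac\mu{\tilde u}\Psi(\Sigma)\,\tau(D\Sigma\tilde G)\Big]+o(1).$$

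Replacing $D$ by $D(\Sigma+u)^{-1}$ yields

$$\Psi(D)=\tau\big(D\Sigma(\Sigma+u)^{-1}(\Sigma+\tilde u)^{-1}\big)\Big[\frac{u\tilde u}{\lambda\mu}+\gamma\Psi(\Sigma)\Big]+o(1).$$

Take $D=\Sigma$ and use $1-\sum_ic_ie_i(u)e_i(\tilde u)=(\lambda-\mu)/(u-\tilde u)$. The last bracket converges to $u\tilde u(u-\tilde u)/(\lambda\mu(\lambda-\mu))$. Taking $D=\Sigma^{-1}$ now gives the double Laplace transform of the second term of Eq. 6.

The third term has transform $\sigma^2\gamma\tau(\Sigma SG\tilde G)/(\lambda\mu)$, and $SG\tilde G=(\lambda G-\mu\tilde G)/(\lambda-\mu)$. Adding the three terms, the transform of Eq. 6 converges to

$$\frac{u\,\chi(\tilde u)-\tilde u\,\chi(u)}{\lambda\mu(\lambda-\mu)}.$$

This is $1/(\lambda\mu)$ times a function holomorphic at $(\infty,\infty)$, so Eq. 2 inverts it. The functions in Eq. 6 are equicontinuous with a uniform linear growth bound. Arzelà–Ascoli and uniqueness of Laplace transforms give the formula for $\mathcal L_G$. The same argument applied to $\tau(G)$ gives $R$. ∎

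### A.2 The exact closure (Theorem 1)

Let $\mathcal O=\mathbb C[u,e_1,\dots,e_k]$ and $\mathcal O^\vee=f_u^{-1}\mathcal O$. With $\lambda=f(u)$, both are free $\mathbb C[\lambda]$-modules of rank $k+1$. For $\varphi\in\mathcal O$ we have $\varphi'=\varphi_u/f_u\in\mathcal O^\vee$. Since $f_u$ has $2k$ zeros counted with multiplicity, $\dim\mathcal O^\vee/\mathcal O=2k$.

The linear map $I$ and the alternating bilinear map $K$ satisfy

$$I[\lambda\varphi]=\dot I[\varphi],\qquad K[\lambda\varphi,\psi]+K[\varphi,\lambda\psi]=\dot K[\varphi,\psi],\qquad K[\lambda\varphi,\psi]-K[\varphi,\lambda\psi]=2I[\varphi]I[\psi]. \tag{7}$$

Integration by parts gives

$$I[\varphi']=-tI[\varphi],\qquad K[\varphi',\psi]+K[\varphi,\psi']=-2tK[\varphi,\psi]. \tag{8}$$

Call any pair $(I,K)$ *admissible* if it satisfies Eq. 7 on $\mathcal O^\vee$ and Eq. 8 on $\mathcal O$. The next two reductions hold, with the same coefficients, for all admissible pairs and also for complex parameters.

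**Single integrals.** For $h\in\mathcal O$, write $\langle h\rangle=I[h/f_u]$. Then

$$\tfrac d{dt}\langle h\rangle=\langle fh\rangle,\qquad \langle f_uh\rangle=-\langle h_u\rangle/t.$$

The $e_i,e_i^2$ form a basis of $\mathcal O/(f_u)$, because a combination of them has a numerator of degree below $2k$. Writing $h=b+f_u\varphi$ with $b$ in their span gives $\langle h\rangle=\langle b\rangle-\langle\varphi_u\rangle/t$.

Suppose $h$ has finite poles of order at most $j+2$ and is $O(u^{j-1})$ at infinity. For $j\ge1$, $\varphi_u$ satisfies these bounds with $j-1$ in place of $j$. For $j=0$ we have $h=b$. Hence $I$ on $\mathcal O^\vee$ is a $\mathbb C[1/t]$-linear combination of the $A_i$ and $B_i$.

Taking $h=1$ and $h=e_i$ in the integration-by-parts identity gives

$$\langle1\rangle=\sum_jc_jB_j,\qquad c_i\langle e_i^3\rangle=A_i-\frac{B_i}t-\sum_{j\ne i}c_j\langle e_ie_j^2\rangle.$$

Insert these into $\langle fe_i\rangle$ and $\langle fe_i^2\rangle$, using $ue_i=1-s_ie_i$ and $e_ie_j=(e_i-e_j)/\Delta_{ij}$. This gives Eq. 4.

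**Double integrals.** Let $\mathcal M=\wedge^2\mathcal O$ and $\mathcal M^\vee=\wedge^2\mathcal O^\vee$, with exterior squares taken over $\mathbb C[\lambda]$. A square matrix $D$ of size $k+1$ satisfies $\det\wedge^2D=(\det D)^k$. Applying this to the inclusion $\mathcal O\subset\mathcal O^\vee$ gives $\dim\mathcal M^\vee/\mathcal M=2k^2$. Therefore

$$\mathcal M_1=\{m\in\mathcal M:m'\in\mathcal M\}$$

has codimension at most $2k^2$ in $\mathcal M$.

Write $\equiv$ for equality up to a quadratic form in $(A,B)$ over $\mathbb C[1/t]$. By the last identity in Eq. 7, $K[m]$ is well defined up to $\equiv$ for $m\in\mathcal M^\vee$. For $m\in\mathcal M$,

$$\dot K[m]\equiv2K[\lambda m],\qquad K[m']\equiv-2tK[m].$$

Evaluating on all $k+1$ branches of $u$ makes $m$ an algebraic function with values in $\wedge^2\mathbb C^{k+1}$. Let $\deg m$ be its order of growth at infinity, which is an integer because the poles of $f$ are simple. Differentiation lowers the degree. An element of $\mathcal M$ with negative degree is zero, since the symmetric functions of its entries are polynomials vanishing at infinity.

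Choose a complement $\mathcal B$ of $\mathcal M_1$ compatible with the degree filtration. Then $m=b+m_1$ with $\deg m_1\le\deg m$, and

$$K[m]\equiv K[b]-K[m_1']/(2t).$$

Iteration terminates. Let $M$ list the values of $K$ on fixed representatives of a basis of $\mathcal B$. Every $K[m]$ with $m\in\mathcal M$, and hence $\dot M$, has the claimed form. For real parameters the construction can be done over $\mathbb R$.

**The remaining equations.** Eq. 7 also holds for the integrals in Eq. 2 when the arguments are divided by $\lambda$. It gives $\dot p=I[u]$ and $\dot q=I[\chi]$, as well as

$$K[u,\chi/\lambda]=\tfrac12\dot\ell+pq,\qquad K[u,\chi]=\tfrac12\dot K[u,\chi/\lambda]-\dot pq.$$

Together with $I[e_i]=B_i/t$, these prove Eq. 5. ∎

**The other rows of the table.** With infinite data, the test error is $\frac12\sum_iw_ie^{-2s_it}$. The variables $(A,B,q)$ close $R$. Since $\tau(\Sigma^{-1}SG)\to\sum_iw_ie_i$, the limiting training loss is

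$$\frac1{4t}\sum_iw_iB_i(2t)+\frac{\sigma^2}2\big(1-\gamma R(2t)\big).$$

If $F^{-1}W$ has identity covariance, twice the test error is $\alpha p(2t)+\sigma^2V(t)$, where $\dot V=2p(t)-2p(2t)$. This follows from $\gamma\tau(\Sigma e^{-tS})\to p(t)$. The curve then closes on $V$ and two copies of $(A,B,p)$.

### A.3 A convenient choice of parameters

From now on, Assumption 1 holds. The Taylor coefficients of $q$ and $\ell$ at zero lie in the field $\mathbb Q(\alpha,w,s,\sigma^2)$. A polynomial relation among $t$ and their derivatives is a linear dependence among power series over this field. If one exists over $\mathbb C$, one exists over the field, and any embedding of the field in $\mathbb C$ preserves it.

It therefore suffices to prove Theorem 2 for **one algebraically independent complex parameter tuple and every complex $\sigma^2$**.

Choose algebraically independent $\lambda_1,\dots,\lambda_{2k}$ such that $0,\lambda_1,\dots,\lambda_{2k}$ are, in order, the vertices of a strictly convex polygon $\Pi$. Require also that no two segments joining vertices are parallel.

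Assign the transposition $\pi_a=(0\ i)$ of $\{0,\dots,k\}$ to both $a=2i-1$ and $a=2i$. These transpositions generate $S_{k+1}$, and their product is the identity. By Riemann's existence theorem, there is a connected cover of degree $k+1$, branched only at the $\lambda_a$, with monodromies $\pi_a$ seen from inside $\Pi$. Its genus is zero by Riemann–Hurwitz.

Choose a coordinate $u$ in which the covering map satisfies $f(0)=0$ and $f(u)\sim u$ at infinity. Then $f$ has the form in Eq. 1, with $\gamma=\sum_ic_i/s_i^2$ and $w_i=c_i/(\gamma s_i^2)$. Its $2k$ critical values are algebraic over its $2k$ parameters, so those parameters are algebraically independent.

Label the sheets over $\Pi$, and regard $\varphi(\lambda)$ as a vector in $\mathbb C^{k+1}$. Use the standard bilinear pairings on this space and its exterior square. Let $\varepsilon_0,\dots,\varepsilon_k$ be the standard basis and $\mathbf 1$ the all-ones vector. For $a\in\{2i-1,2i\}$, put

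$$\delta_a=\varepsilon_0-\varepsilon_i,\qquad \delta_a\varphi=\langle\delta_a,\varphi\rangle,\qquad E_a=\delta_a\wedge\mathbb C^{k+1}.$$

The space $E_a$ has dimension $k$ and is the $(-1)$-eigenspace of $\pi_a$. The $\delta_a$ span $\mathbf 1^\perp$, and $\langle\delta_a,\delta_b\rangle\in\{1,2\}$. Each index $a$ has a *partner* $a^*\ne a$ with $\delta_{a^*}=\delta_a$. From here on, $m=u\wedge\chi$.

**Lemma A.1.**

1. *If $\langle\omega,m\rangle$ vanishes identically, then $\omega=0$. For each $a$, the functions $\delta_au$ and $\delta_a\chi$ are linearly independent.*
2. *The function $\chi_u$ does not take the same value at all critical points of $f$.*
3. *The vectors $\mathbf 1,u(0),\chi(0)$ are linearly independent. So are $m(0),m'(0)$.*

*Proof.* Eq. 1 gives $\chi=\nu+\alpha\lambda/u$, where $\nu=1+\sigma^2-\alpha$.

(1) For noncritical $\lambda\ne0$, the vectors $\mathbf 1,u,\chi$ are independent by Vandermonde's determinant, since $k+1\ge3$. Also, $\langle\mathbf 1,u\rangle=\lambda+\text{const}$. Thus $m$ has a nonzero component in both $\wedge^2\mathbf 1^\perp$ and $\mathbf 1\wedge\mathbf 1^\perp$. These are non-isomorphic irreducible representations of $S_{k+1}$. The annihilator of $m$ is invariant under monodromy, so it is zero.

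If a constant combination of $u$ and $\chi$ agrees on two sheets, monodromy makes it agree on all sheets. Independence of $\mathbf 1,u,\chi$ makes the combination trivial.

(2) If the common value were $C$, then $(\chi_u-C)/f_u$ would have no poles on the sphere and would be constant. Comparing coefficients of $e_i^2$ would force all $s_i$ to be equal.

(3) At $\lambda=0$, one sheet has $u=0$ and $\chi=\sigma^2$. The others have distinct nonzero values $u_1,\dots,u_k$ and $\chi=\nu\ne\sigma^2$. This proves the first claim.

Suppose $m'(0)$ is a multiple of $m(0)$. Wedging with $u$ and with $\chi$ shows that $u',\chi'\in\operatorname{span}(u,\chi)$ at zero. If $\sigma^2=0$, this is impossible: $u$ and $\chi$ both vanish on the sheet $u=0$, and $u'$ does not.

If $\sigma^2\ne0$, put $g=\sum_iw_i/s_i$. The vector $\chi'-gu'$ vanishes on that sheet, so it is a multiple of $u$. Hence the $k$ numbers $\alpha/u_j^2-gu_j'/u_j$ coincide. Their discriminant is a rational function of the parameters over $\mathbb Q$. It is nonzero for positive parameters with small $\gamma$, because $u_j\to-s_j$, $u_j'\to0$ and $\alpha\to\infty$. It therefore cannot vanish at an algebraically independent tuple. ∎

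### A.4 Solutions as ray integrals

For $\theta\in\mathbb R$, let $\Gamma_a$ be the ray from $\lambda_a$ in direction $e^{i\theta}$. Call $\theta$ *regular* if no ray meets another vertex of $\Pi$. For regular $\theta$, $\operatorname{Re}(te^{i\theta})<0$ and $\omega\in E_a$, define

$$I_a[\varphi]=\int_{\Gamma_a}e^{t\lambda}\delta_a\varphi\,d\lambda,\qquad J_a[\omega;\varphi,\psi]=\int_{\Gamma_a}e^{2t\lambda}\langle\omega,\varphi\wedge\psi\rangle\,d\lambda,$$

$$K_{ab}[\varphi,\psi]=\int_{\lambda\in\Gamma_a}\int_{\mu\in\Gamma_b}e^{t(\lambda+\mu)}\frac{\delta_a\varphi(\lambda)\,\delta_b\psi(\mu)-\delta_a\psi(\lambda)\,\delta_b\varphi(\mu)}{\lambda-\mu}\,d\mu\,d\lambda.$$

The arguments lie in $\mathcal O^\vee[1/\lambda]$. Near $\lambda_a$, both $\delta_a\varphi$ and $\langle\omega,\varphi\wedge\psi\rangle$ equal $(\lambda-\lambda_a)^{-1/2}$ times a holomorphic function. We choose this square root continuously in $\theta$. The numerator of $K_{aa}$ vanishes on the diagonal, so all the integrals converge. Note that $K_{ab}=K_{ba}$.

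For $\eta_a\in\mathbb C$ and $\omega_a\in E_a$, the pair

$$I^\theta=\sum_a\eta_aI_a,\qquad K^\theta=\sum_{a,b}\eta_a\eta_bK_{ab}+\sum_aJ_a[\omega_a] \tag{9}$$

is admissible. Eq. 7 is immediate, even on $\mathcal O^\vee[1/\lambda]$. In Eq. 8 the boundary terms vanish, because for arguments in $\mathcal O$ the integrands vanish at the start of each ray.

With four more constants, define

$$\begin{aligned}
p^\theta&=p_0+I^\theta[u/\lambda],\qquad q^\theta=q_0+I^\theta[\chi/\lambda],\\
\ell^\theta&=K^\theta[u/\lambda,\chi/\lambda]+2I^\theta[(q_0u-p_0\chi)/\lambda^2]+\ell_0+\ell_1t.
\end{aligned} \tag{10}$$

By Eq. 7, this is the general solution of Eq. 5 for the pair in Eq. 9. Collect the coordinates as $\xi=(\eta,\omega,p_0,q_0,\ell_0,\ell_1)\in\mathbb C^N$.

**Lemma A.2.** *Any polynomial in $t$, the ray integrals and their derivatives is a finite sum $\sum_\varrho e^{\varrho t}H_\varrho(t)$, with $\varrho$ ranging over nonnegative integer combinations of the $\lambda_a$. It vanishes identically if and only if every $H_\varrho$ does. Whether it vanishes is independent of the regular direction $\theta$.*

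*Proof.* Consider functions

$$t^j\int_0^{\infty e^{i\theta}}e^{tx}h(x)\,dx,$$

where $h$ has polynomial growth and $\sqrt x\,h(x)$ is analytic in $\sqrt x$ along the closed ray. This class is closed under differentiation and, by convolution, under products. It contains $1/t$, so it is closed under sums as well.

The integrals $I_a$, $J_a$ and $K_{ab}$ belong to the class after removal of the factors $e^{\lambda_at}$, $e^{2\lambda_at}$ and $e^{(\lambda_a+\lambda_b)t}$. For $K_{ab}$, integrate first with $\lambda+\mu$ fixed. This defines the $H_\varrho$. Throughout, the germ of $h$ at zero does not depend on $\theta$.

If that germ is zero, then $H_\varrho=0$ by analyticity. Otherwise, Watson's lemma shows that $H_\varrho$ is asymptotic to a nonzero multiple of a power of $t$. Let $t\to\infty$ along a ray on which the numbers $\operatorname{Re}(\varrho t)$ are distinct. The largest nonzero term cannot be cancelled. ∎

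By Lemmas A.1(1) and A.2, the $I_a$ span a space of dimension $2k$, and the $J_a[\omega]$ span one of dimension $2k^2$. By App. A.2, admissible maps $I$ form a space of dimension at most $2k$. For fixed $I$, the admissible $K$, restricted to $\mathcal O$, form an affine space of dimension at most $2k^2$. Thus Eqs. 9–10 give all solutions.

In particular, for any fixed regular $\theta$, the functions defined by Eq. 2 correspond to some point $\xi^\circ$.

For $\omega_a=\delta_a\wedge v$, put $\zeta_a=\langle\mathbf 1,v\rangle$. At $\xi^\circ$ we have

$$\eta\ne0,\qquad\zeta\ne0. \tag{11}$$

Indeed, Eq. 2 gives $I[e_1](0)=K[1,e_1](0)=1$, while $K^\theta[1,e_1](t)=-\sum_a\zeta_aI_a[e_1](2t)$.

### A.5 Symmetries of a differential relation

Let $P$ be a polynomial in $t,q,\ell$ and their derivatives. Let $Z\subset\mathbb C^N$ be the set of $\xi$ for which $P$ vanishes identically on Eq. 10. By Lemma A.2, $Z$ is an algebraic set independent of $\theta$. It is invariant under the scalings

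$$\eta_a\mapsto r_a\eta_a,\qquad\omega_a\mapsto r_a^2\omega_a\qquad(r_a\in\mathbb C^\times). \tag{12}$$

Indeed, $\varrho=\sum_an_a\lambda_a$ determines the integers $n_a$, and the scaling multiplies $H_\varrho$ by $\prod_ar_a^{n_a}$.

Let $\mathfrak g$ be the Lie algebra of polynomial vector fields preserving the ideal of $Z$. It contains the homogeneous components, under Eq. 12, of each of its elements. For $v\in E_a$, write $v\cdot\partial_{\omega_a}$ for the field moving $\omega_a$ with velocity $v$.

**Lemma A.3.** *For $a\ne b$, the algebra $\mathfrak g$ contains*

$$U_{ab}=n_{ab}\,\eta_b\,\partial_{\eta_a}+\kappa_{ab}\,\eta_a\eta_b\,(\delta_a\wedge\delta_b)\cdot\partial_{\omega_a},$$

$$V_{ab}=\big(\pm(1-\pi_a)\omega_b+\tilde\kappa_{ab}\,\eta_b^2\,\delta_a\wedge\delta_b\big)\cdot\partial_{\omega_a},$$

*with constants $n_{ab}\ne0$, $\kappa_{ab}\ne0$ and $\tilde\kappa_{ab}$. For each $a$, it also contains:*

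- *a field $X_a$ that fixes $(\eta,\omega)$ and moves $(p_0,q_0)$ with velocity $\eta_a\big(\delta_au(0),\delta_a\chi(0)\big)$;*
- *a field $Y_a$ that moves only $(\ell_0,\ell_1)$, with velocity $\big(\langle\omega_a,m'(0)\rangle,\,2\langle\omega_a,m(0)\rangle\big)$ plus a polynomial independent of $\omega$.*

*Proof.* Let $\theta$ cross the direction in which $\Gamma_b$ meets $\lambda_a$. Use superscripts $\pm$ for the two sides. The difference $\Gamma_b^+-\Gamma_b^-$ deforms to a contour $\mathcal H$ around the ray from $\lambda_a$ in that direction. Split

$$\delta_b=\delta^\perp+\tfrac12\langle\delta_a,\delta_b\rangle\,\delta_a.$$

The function $\delta^\perp\varphi$ is holomorphic inside $\mathcal H$. The function $\delta_a\varphi$ takes opposite values on the two sides of the ray. Collapsing $\mathcal H$ gives, with $n_{ab}=\pm\langle\delta_a,\delta_b\rangle$,

$$\begin{aligned}
I_b^+&=I_b^-+n_{ab}I_a,\\
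J_b^+[\omega]&=J_b^-[\omega]\pm J_a[(1-\pi_a)\omega],\\
K_{bj}^+&=K_{bj}^-+n_{ab}K_{aj}\qquad(j\ne a,b).
\end{aligned}$$

In $K_{ba}^\pm$, first rotate the second ray to the crossing direction. This never meets $\Gamma_b^\pm$. The pole $\lambda=\mu$ now lies inside $\mathcal H$. The $\delta^\perp$ part contributes its residue, while the $\delta_a$ part has no pole. Since $\delta^\perp\wedge\delta_a=\delta_b\wedge\delta_a$,

$$K_{ba}^+=K_{ba}^-+n_{ab}K_{aa}\pm2\pi i\,J_a[\delta_a\wedge\delta_b].$$

The integrand of $K_{bb}$ is holomorphic on the product of the slit sectors, including the diagonal. Expand $(\Gamma_b^-+\mathcal H)\times(\Gamma_b^-+\mathcal H)$, nest the two copies of $\mathcal H$, and split $\delta_b$ on both. Terms with $\delta^\perp$ on the inner copy vanish. The term with $\delta^\perp$ only on the outer copy is a residue. Thus, for a constant $C$,

$$K_{bb}^+=K_{bb}^-+2n_{ab}K_{ba}^-+n_{ab}^2K_{aa}+C\,J_a[\delta_a\wedge\delta_b].$$

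All other integrals are unchanged. The solution with coordinates $\xi$ on the plus side therefore equals the solution on the minus side with coordinates changed by

$$\eta_a\mapsto\eta_a+n_{ab}\eta_b,\qquad \omega_a\mapsto\omega_a\pm(1-\pi_a)\omega_b+(\pm4\pi i\,\eta_a\eta_b+C\eta_b^2)\,\delta_a\wedge\delta_b.$$

This map preserves $Z$. It is the time-one map of $U_{ab}+V_{ab}$, with $\kappa_{ab}=\pm4\pi i$ and a suitable $\tilde\kappa_{ab}$. The flow is polynomial in time and preserves $Z$ at integer times, hence at all times. The fields $U_{ab}$ and $V_{ab}$ have different weights under Eq. 12, so both lie in $\mathfrak g$.

Now let $\Gamma_a$ cross the vertex $0$. The pair in Eq. 9 is unchanged on $\mathcal O^\vee$. Residues at zero shift $(p_0,q_0)$ by $\pm2\pi i\,\eta_a(\delta_au(0),\delta_a\chi(0))$. After this shift, Eq. 5 shows that the two versions of $\ell$ differ by an affine function of $t$. Its coefficients are polynomial in $(\eta,\omega,p_0,q_0)$, and its only dependence on $\omega$ is

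$$\pm2\pi i\operatorname*{Res}_{\lambda=0}\frac{e^{2t\lambda}\langle\omega_a,m\rangle}{\lambda^2}=\pm2\pi i\big(\langle\omega_a,m'(0)\rangle+2t\langle\omega_a,m(0)\rangle\big).$$

This coordinate change is triangular and unipotent. Its logarithm is a vector field of the same form, and it lies in $\mathfrak g$ as before. Its components of weights $r_a$ and $r_a^2$ give $X_a$ and $Y_a$, up to nonzero constants. ∎

### A.6 The relation holds for every solution

**Lemma A.4.** *If $\xi^\circ\in Z$, then $Z=\mathbb C^N$.*

*Proof.* The field $U_{ab}$ fixes $\zeta$ and moves $\eta_a$ with velocity $n_{ab}\eta_b$. Next,

$$(1-\pi_a)(\delta_b\wedge v)=\delta_a\wedge\big(\langle\delta_a,\delta_b\rangle v-\langle\delta_a,v\rangle\delta_b\big).$$

So $V_{ab}$ fixes $\eta$ and moves $\zeta_a$ with velocity $\pm\langle\delta_a,\delta_b\rangle\zeta_b$. By Eq. 11, these flows take $\xi^\circ$ to a point of $Z$ where every $\eta_a$ and every $\zeta_a$ is nonzero.

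Consider any such point. Since $V_{a^*a}=\pm2\omega_a\cdot\partial_{\omega_{a^*}}$,

$$[U_{ab},V_{a^*a}]=\pm2\kappa_{ab}\,\eta_a\eta_b\,(\delta_a\wedge\delta_b)\cdot\partial_{\omega_{a^*}}.$$

As $b$ varies, these brackets span $\delta_a\wedge\mathbf 1^\perp$, which is the kernel of $\zeta_{a^*}$ in $E_{a^*}$. The fields $V_{ab}$ supply the remaining direction in each $E_a$. The fields $U_{ab}$ then supply all $\eta$ directions. By Lemma A.1(3), the $X_a$ supply both $(p_0,q_0)$ directions. Hence the projection of $Z$ that forgets $(\ell_0,\ell_1)$ contains an open set.

The spaces $E_a$ span $\wedge^2\mathbb C^{k+1}$, and $m(0),m'(0)$ are independent. So there are $\omega_a,\omega_b$ for which the $\omega$-dependent parts of $Y_a,Y_b$ are independent. Passing to a partner if necessary, we may take $a\ne b$. The determinant of $Y_a,Y_b$ is then a nonzero polynomial in $(\eta,\omega,p_0,q_0)$.

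Choose a point of $Z$ where this determinant and all $\eta_j,\zeta_j$ are nonzero. There $\mathfrak g$ spans $\mathbb C^N$. Thus the algebraic set $Z$ has nonempty interior and equals $\mathbb C^N$. ∎

### A.7 The lower bound (Theorem 2)

Fix $\xi$ with $q_0\ne0$ and all $\eta_a\ne0$. We claim that the $N$ functions $\partial\ell^\theta/\partial\xi_j$ are linearly independent. Suppose a directional derivative $\mathrm D$ in $\xi$ annihilates $\ell^\theta$. By Lemma A.2, we may examine each exponent in Eq. 10 separately.

- **Exponent $0$** gives $\mathrm D\ell_0=\mathrm D\ell_1=0$.
- **Exponent $\lambda_a$** gives $\mathrm D(\eta_aq_0)=\mathrm D(\eta_ap_0)=0$, by Lemma A.1(1). So there is one number $\beta$ with $\mathrm D\eta_a=\beta\eta_a$ for all $a$, $\mathrm Dq_0=-\beta q_0$ and $\mathrm Dp_0=-\beta p_0$.
- **Exponent $\lambda_a+\lambda_b$**, for $a\ne b$, gives $\beta K_{ab}[u/\lambda,\chi/\lambda]=0$. The leading coefficient of this integral is a nonzero multiple of the difference between the values of $\chi_u$ at the two critical points. Lemma A.1(2) forces $\beta=0$.
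- **Exponent $2\lambda_a$** now gives $\mathrm D\omega_a=0$, by Lemma A.1(1).

This proves the claim. The Wronskian of these analytic functions is therefore nonzero on an open set of $t$. It is the Jacobian determinant of the map

$$\xi\mapsto\big(\ell^\theta(t),\partial_t\ell^\theta(t),\dots,\partial_t^{N-1}\ell^\theta(t)\big).$$

Suppose $P(t,\ell,\dots,\partial_t^{N-1}\ell)=0$. By Lemma A.4, the relation holds for every $\xi$. Thus $P(t,\cdot)$ vanishes on an open set for an open set of $t$, and $P=0$.

For $R$, the same argument applies to the $2k+1$ coordinates $(\eta,q_0)$, since the functions $1$ and $I_a[\chi/\lambda]$ are independent.

Finally, given a closure with $r$ variables, the algebraic closure of $\mathbb C(t,v_1,\dots,v_r)$ is stable under differentiation. It contains every derivative of the observable and has transcendence degree at most $r$ over $\mathbb C(t)$. Hence $r\ge N$ for $\mathcal L_G$, and $r\ge2k+1$ for $R$. Theorem 1 attains both bounds. ∎

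### A.8 Absence of closed forms (Corollary 3)

We first show that the $4k^2$ entries of a fundamental matrix of Eq. 4 are algebraically independent over $\mathbb C(t)$. Normalize the matrix to the identity at $t=1$. Its Taylor coefficients there are rational in the parameters, so we may use the parameters of App. A.3.

Write its columns using the maps $\sum_a\eta_{aj}I_a$. For a polynomial relation among the entries, consider the set of matrices $(\eta_{aj})$ on which it holds. By Lemma A.2 and the jump of $I_b$, this set is invariant under left multiplication by invertible diagonal matrices and by a nontrivial elementary matrix in each position $(a,b)$. These generate $\mathrm{GL}_{2k}$. The relation therefore holds for all fundamental matrices, and is trivial.

Return to the original parameters, and shrink the disc to avoid zero. Let $\mathcal G_j$ be the differential Galois group of Eq. 4 over $T_j$. Its dimension is the transcendence degree of a fundamental matrix over $T_j$ (van der Put & Singer, 2003, Ch. 1). Consequently,

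$$\mathcal G_0=\mathrm{GL}_{2k},\qquad \mathcal G_{j+1}\subset\mathcal G_j,\qquad \dim\mathcal G_j-\dim\mathcal G_{j+1}\le2k-2.$$

A proper closed subgroup of $\mathrm{SL}_{2k}$ has codimension at least $2k-1$. Indeed, the diagonal torus acts on the quotient with finite kernel, so it has an orbit of dimension $2k-1$. By induction, every $\mathcal G_j$ contains $\mathrm{SL}_{2k}$.

By Theorems 1 and 2, the nonzero solution $(A,B)$ is algebraic over the differential field generated over $\mathbb C(t)$ by either $R$ or $\mathcal L_G$. If either function belonged to $T_r$, this solution would have a finite orbit under $\mathcal G_r$. This is impossible, because $\mathrm{SL}_{2k}$ acts transitively on nonzero vectors. ∎
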